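\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}

\begin{document}
\begin{frontmatter}
\title{A sharp batch threshold for augmented primal--dual dynamics with directly sampled constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inserting sampled constraint values into an augmented multiplier signal can displace the equilibria of primal--dual dynamics. We determine when displacement is the only thing that can go wrong. Consider a convex conic problem with a $\mu$-strongly convex objective and exact, globally regular derivatives. Let $\rho$ be the augmentation scale, $B$ the fixed batch size, and $\sigma$ a mean square Lipschitz constant of the observation error. The steps satisfy the Robbins--Monro conditions. If $\rho\sigma^2\le4\mu B$ and the mean dynamics have an equilibrium, the iterates converge almost surely. Under strict inequality and Slater's condition an equilibrium exists, and we find the exact worst-case distance from its primal component to the solution. If $\rho\sigma^2>4\mu B$, every nonempty compact connected subset of $\R^n$, $n\ge2$, is the almost sure primal limit set of some instance, up to any prescribed Hausdorff error and from every initial state. These instances minimize a squared norm over a cube, described by many redundant affine constraints with two data scenarios. For componentwise inequalities with Gaussian errors, the sharp constant for convergence is $2\pi$ in place of $4$.
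\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Augmented primal--dual methods handle an inequality $c(x)\le0$ through the signal $[u+\rho c(x)]_+$, where $u$ is the multiplier and $\rho$ the augmentation scale \citep{rockafellar1976,tang2020}. When $c$ is an expectation, the simplest implementation replaces $c(x)$ by the mean of $B$ fresh samples. Liu et al.\ \citep{liu2026} call this direct sampling. They showed that it can destroy a Karush--Kuhn--Tucker (KKT) equilibrium, and they gave a scalar problem whose mean dynamics have a locally stable equilibrium at the wrong point. They also proved that recursive estimation or growing batches restore convergence to a KKT point.

Their example suggests a mild picture of fixed batches, in which the iterates still converge and only the limit is biased. Their analysis does not decide whether this picture is correct in general. It also does not determine the worst-case bias: the error bound in \citep[Theorem~B.1]{liu2026} contains a term of order $B^{-1}$, which the authors point out is only an upper bound. Both questions concern how much of their convergence theory survives when the batch is fixed and no estimator is used.

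The answer depends on how the observation error varies with the decision. In their example the error is additive. If the coefficients of a linear constraint are random, however, the error changes with $x$, and its bias becomes an additional feedback that can cancel the curvature of the objective. Let $\sigma$ be a mean square Lipschitz constant of the error.

For problems with a $\mu$-strongly convex objective and exact, globally regular derivatives, and for Robbins--Monro steps, we prove three results:
\begin{enumerate}
\item If $\rho\sigma^2\le4\mu B$, direct sampling converges almost surely whenever its mean dynamics have an equilibrium (Theorem~\ref{thm:conv}). Under strict inequality and Slater's condition an equilibrium exists, and the worst-case primal displacement is exactly $s/(\sqrt{4\mu B/\rho}-\sigma)$, where $s$ is the root mean square error at the solution (Proposition~\ref{prop:disp}).
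\item If $\rho\sigma^2>4\mu B$, the mean primal dynamics can approximate, on a ball and up to a time scale, any continuous vector field that points inward at infinity (Theorem~\ref{thm:field}). In dimension $n\ge2$, the almost sure primal limit set can approximate any nonempty compact connected set (Theorem~\ref{thm:sets}). The instances have a quadratic objective and affine sample constraints. They depend on the parameters, the target, and the accuracy.
\item For componentwise inequalities with Gaussian errors, the sharp condition for convergence is $\rho\sigma^2\le2\pi\mu B$ (Proposition~\ref{prop:gauss}).
\end{enumerate}

The convergence proof compares two states using a common batch and shows that sampling costs at most $\rho\sigma^2/(4B)$ in strong convexity. The examples use a rare scenario to incur almost exactly this cost. Once the curvature is cancelled, any remaining noise allowance suffices to build a prescribed vector field from the positive part maps in the signal.

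\section{Related work}
\label{sec:related}

With exact constraint values, augmented Lagrangian methods are governed by monotone operators \citep{rockafellar1976}. Qu and Li \citep{qu2019} and Tang et al.\ \citep{tang2020} proved exponential stability results for the associated gradient dynamics. For expectation constraints, the augmented Lagrangian composes an expectation with a nonlinear map, which obstructs unbiased gradient estimates \citep{yan2022}. Standard remedies track the inner expectation \citep{wang2017} or enlarge the inner batch \citep{hu2020}. A filtered version of the augmented signal is studied in \citep{rcml2026}.

The closest work is \citep{liu2026}. We use its mean vector field, its quadratic energy, and its method of passing from convergent energies to a single limit. Its Proposition~4.3 establishes local stability for the mean dynamics of one scalar problem. Theorem~\ref{thm:conv} gives global convergence of the stochastic iterates for a class containing that problem, and Theorem~\ref{thm:sets} shows that the noise condition defining the class cannot be weakened.

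Comparisons between distributional sensitivity and strong convexity are familiar from performative prediction \citep{perdomo2020} and from saddle problems with decision-dependent distributions \citep{wood2023}. Piliouras and Yu \citep{piliouras2023} found transitions to chaos in a multi-agent performative model. In the present setting the data distribution is fixed, and the extra feedback is created by the algorithm. The threshold does not involve the size of the constraint Jacobian, the multiplier gain, or the dimension.

The idea of showing that a class of systems contains essentially arbitrary dynamics appears in Smale's work on competing species \citep{smale1976}. Related results hold for recurrent networks \citep{funahashi1993} and for learning in matrix games \citep{andrade2021}. Hsieh et al.\ \citep{hsieh2021} exhibited spurious attractors of stochastic methods on nonconvex--nonconcave saddle problems. Our examples are strongly convex quadratic programs. They use standard facts about ridge approximation \citep{pinkus1999} and stochastic approximation \citep{benaim1999}, together with an elementary case of the avoidance of unstable equilibria \citep{pemantle1990,brandiere1996}. The new step is to realize such dynamics through sampling bias at every noise level above the convergence threshold.

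\section{Direct sampling and its mean dynamics}
\label{sec:setup}

\subsection{Problem and observations}

Let $\K\subseteq\R^m$ be a closed convex cone, $\Ccal$ its dual cone, and $P$ the Euclidean projection onto $\Ccal$. We consider
\[
\min_{x\in\R^n}f(x)\quad\text{subject to}\quad c(x)\coloneqq\E h(x;\xi)\in-\K,
\]
with $h$ measurable and Lagrangian $L(x,u)\coloneqq f(x)+\langle u,c(x)\rangle$. Componentwise inequalities correspond to $\K=\R^m_+$ and $P=[\,\cdot\,]_+$. Slater's condition means that $c(\tilde x)\in-\operatorname{int}\K$ for some $\tilde x$.

\begin{assumption}[Convexity and regularity]
\label{ass:convex}
The function $f$ is $\mu$-strongly convex, $\mu>0$, with Lipschitz gradient. The function $\langle u,c(\cdot)\rangle$ is convex for each $u\in\Ccal$. The Jacobian $J_c$ is bounded and Lipschitz.
\end{assumption}

\begin{assumption}[Observation errors]
\label{ass:noise}
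The error $\epsilon(x;\xi)\coloneqq h(x;\xi)-c(x)$ is square integrable for each $x$, and
\[
\E\|\epsilon(x;\xi)-\epsilon(x';\xi)\|^2\le\sigma^2\|x-x'\|^2\quad\text{for all }x,x'.
\]
\end{assumption}

Additive errors have $\sigma=0$. For $h(x;\xi)=A(\xi)x-b(\xi)$, the smallest admissible $\sigma^2$ is the operator norm of $\E[(A-\E A)^\top(A-\E A)]$.

Fix $\rho,\kappa>0$ and a positive integer $B$. Let $\bar\epsilon(x)$ be the mean of $\epsilon(x;\xi)$ over $B$ independent samples. For $z=(x,u)\in\R^{n+m}$, define
\[
\hat\lambda(z)\coloneqq P\bigl(u+\rho c(x)+\rho\bar\epsilon(x)\bigr),
\qquad
\hat F(z)\coloneqq
\begin{pmatrix}-\nabla f(x)-J_c(x)^\top\hat\lambda(z)\\ \kappa(\hat\lambda(z)-u)\end{pmatrix}.
\]
Direct sampling is the iteration
\begin{equation}
z_{k+1}=z_k+\alpha_k\hat F_k(z_k),\qquad z_0\in\R^n\times\Ccal,
\label{eq:iter}
\end{equation}
where each $\hat F_k$ uses a new independent batch. Throughout, $z_0$ and the steps are deterministic, and
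\begin{equation}
0<\kappa\alpha_k\le1,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.
\label{eq:steps}
\end{equation}
In particular, $u_k\in\Ccal$ for all $k$. We write $\Fcal_k$ for the history before batch $k$ and $\E_k$ for the corresponding conditional expectation.

The mean signal, mean multiplier residual, and mean vector field are
\[
\ell(z)\coloneqq\E\hat\lambda(z)\in\Ccal,\qquad
\bar d(z)\coloneqq\ell(z)-u,\qquad
\bar F(z)\coloneqq\E\hat F(z).
\]
A \emph{mean equilibrium} is a zero of $\bar F$. The assumptions make $\ell$ Lipschitz and $\bar F$ locally Lipschitz, and they give
\begin{equation}
\E\|\hat F(z)\|^2\le C(1+\|z\|^2).
\label{eq:growth}
\end{equation}
Here and below, $C$ denotes a finite constant that may change between occurrences. The mean dynamics $\dot z=\bar F(z)$ therefore define a flow $\varphi_t$ for all $t\in\R$. Since $\dot u=\kappa(\ell-u)$, the set $\R^n\times\Ccal$ is forward invariant.

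Replacing $(h,u)$ by $(\sqrt\rho\,h,u/\sqrt\rho)$ leaves the primal iterates unchanged and replaces $(\rho,\sigma^2)$ by $(1,\rho\sigma^2)$. We use this normalization in the proofs of Sections~\ref{sec:above} and~\ref{sec:gauss}.

\subsection{Energy estimates}

Define the inner product and the noise ratio
\[
\langle z,z'\rangle_*\coloneqq\langle x,x'\rangle+\frac{\langle u,u'\rangle}{\kappa\rho},
\qquad
\chi\coloneqq\frac{\rho\sigma^2}{4\mu B},
\]
and let $\|\cdot\|_*$ be the associated norm.

\begin{lemma}[Loss of curvature]
\label{lem:energy}
Under Assumptions~\ref{ass:convex} and~\ref{ass:noise}, all $z,z'\in\R^{n+m}$ satisfy
\begin{equation}
\langle\bar F(z)-\bar F(z'),z-z'\rangle_*
\le-\mu(1-\chi)\|x-x'\|^2-\frac1\rho\|\bar d(z)-\bar d(z')\|^2.
\label{eq:mono}
\end{equation}
If $u'\in\Ccal$, then also
\begin{equation}
\begin{aligned}
\langle\bar F(z),z-z'\rangle_*\le{}&-\mu\|x-x'\|^2-\langle\nabla_xL(z'),x-x'\rangle+\langle\ell(z)-u',c(x')\rangle\\
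&-\frac1\rho\|\bar d(z)\|^2+\frac\rho4\E\|\bar\epsilon(x)\|^2.
\end{aligned}
\label{eq:ref}
\end{equation}
\end{lemma}

\begin{proof}
For $v,v'\in\Ccal$, convexity gives
\begin{equation}
\langle\nabla_xL(x,v)-\nabla_xL(x',v'),x-x'\rangle\ge\mu\|x-x'\|^2+\langle v-v',c(x)-c(x')\rangle.
\label{eq:cvx}
\end{equation}
Use the same batch at $z$ and $z'$, and let $\Delta$ denote the difference of values at these states. The vector $c(x)+\bar\epsilon(x)-(\hat\lambda-u)/\rho$ is normal to $\Ccal$ at $\hat\lambda$. Put $Y\coloneqq\Delta\hat\lambda-\Delta\ell$, which is centered. Monotonicity of the normal cone yields
\[
\bigl\langle\Delta\ell+Y,\ \Delta c-\Delta\bar d/\rho+\Delta\bar\epsilon-Y/\rho\bigr\rangle\ge0.
\]
Taking expectations and completing the square,
\begin{equation}
\langle\Delta\ell,\Delta c-\Delta\bar d/\rho\rangle
\ge\E\bigl[\|Y\|^2/\rho-\langle Y,\Delta\bar\epsilon\rangle\bigr]
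\ge-\frac\rho4\E\|\Delta\bar\epsilon\|^2\ge-\mu\chi\|\Delta x\|^2.
\label{eq:key}
\end{equation}
By \eqref{eq:cvx}, the left side of \eqref{eq:mono} is at most
$-\mu\|\Delta x\|^2-\langle\Delta\ell,\Delta c\rangle+\langle\Delta u,\Delta\bar d\rangle/\rho$.
Substituting $\Delta u=\Delta\ell-\Delta\bar d$ and using \eqref{eq:key} proves \eqref{eq:mono}.

For \eqref{eq:ref}, test the normal vector at $\hat\lambda(z)$ against $u'\in\Ccal$. The same calculation, now with $Y=\hat\lambda(z)-\ell(z)$, gives
\[
\langle\ell(z)-u',c(x)-\bar d(z)/\rho\rangle\ge-\frac\rho4\E\|\bar\epsilon(x)\|^2.
\]
Combine this with \eqref{eq:cvx} for $v=\ell(z)$ and $v'=u'$.
\end{proof}

\subsection{Limit sets of the iteration}

We use two published results. The first is the Robbins--Siegmund theorem \citep{robbins1971}. If nonnegative adapted processes satisfy
\[
\E_kW_{k+1}\le W_k-U_k+C\alpha_k^2(1+W_k),
\]
then almost surely $W_k$ has a finite limit and $\sum_kU_k<\infty$.

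The second concerns the set $\Omega$ of accumulation points of $z_k$. A compact set is \emph{internally chain transitive} if it is invariant under $\varphi_t$ for all $t\in\R$ and has the following property. For any two of its points $z,z'$ and any $\varepsilon,T>0$, it contains points $y_0,\dots,y_r=z'$, $r\ge1$, with $\|y_0-z\|<\varepsilon$ and $\|\varphi_{t_j}(y_j)-y_{j+1}\|<\varepsilon$ for some times $t_j\ge T$.

\begin{lemma}[Limit sets]
\label{lem:limit}
Under Assumptions~\ref{ass:convex} and~\ref{ass:noise}, almost surely on the event that $z_k$ is bounded, $\Omega$ is nonempty, compact, connected, and internally chain transitive.
\end{lemma}

\begin{proof}
On this event, \eqref{eq:growth} makes the conditional variances of the martingale series $\sum_k\alpha_k(\hat F_k(z_k)-\bar F(z_k))$ summable. The series therefore converges almost surely there. A bounded recursion with a convergent noise series has the stated properties by \citep[Propositions~4.1 and~5.3, Theorem~5.7]{benaim1999}.
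\end{proof}

\section{Convergence up to the threshold}
\label{sec:below}

\subsection{Almost sure convergence}

\begin{theorem}[Convergence with a fixed batch]
\label{thm:conv}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:noise} hold.
\begin{enumerate}
\item[(a)] If $\chi\le1$ and a mean equilibrium exists, then \eqref{eq:iter} converges almost surely to a mean equilibrium.
\item[(b)] If $\chi<1$ and Slater's condition holds, then a mean equilibrium exists, and all mean equilibria have the same primal component $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a mean equilibrium $\bar z$, put $V_k\coloneqq\|z_k-\bar z\|_*^2$. By \eqref{eq:growth} and \eqref{eq:mono},
\[
\E_kV_{k+1}\le V_k+C\alpha_k^2(1+V_k).
\]
Thus $V_k$ converges almost surely. Apply this to a countable dense set of equilibria. By the triangle inequality, on one event of probability one the distance from $z_k$ to every equilibrium converges. In particular, $z_k$ is bounded and Lemma~\ref{lem:limit} applies.

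The distance to $\bar z$ is constant on the invariant set $\Omega$, so \eqref{eq:mono} gives $\bar d=0$ on $\Omega$. Along a trajectory in $\Omega$, the multiplier is therefore constant, $\ell=u$, and $\dot x=-\nabla_xL(x,u)$. This is the gradient flow of a strongly convex function. Its only solution that is bounded on all of $\R$ is the constant one. Hence $\Omega$ consists of equilibria. The distance from $z_k$ to any one of them converges and tends to zero along a subsequence, which proves (a).

(b) Take $z'=(\tilde x,0)$ in \eqref{eq:ref}, where $\tilde x$ is a Slater point. There is $\delta>0$ with $\langle v,c(\tilde x)\rangle\le-\delta\|v\|$ for all $v\in\Ccal$. Also $\E\|\bar\epsilon(x)\|^2\le(C+\sigma\|x-\tilde x\|)^2/B$. Thus
\[
\langle\bar F(z),z-z'\rangle_*\le-\mu(1-\chi)\|x-\tilde x\|^2+C(1+\|x-\tilde x\|)-\delta\|\ell\|-\frac1\rho\|\ell-u\|^2.
\]
The right side tends to $-\infty$ as $\|z\|\to\infty$. The field points inward on a large sphere, so it has a zero by Brouwer's theorem. Uniqueness of $\bar x$ follows from \eqref{eq:mono}.
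\end{proof}

\subsection{Displacement of the equilibrium}

\begin{proposition}[Exact worst-case displacement]
\label{prop:disp}
Under the conditions of Theorem~\ref{thm:conv}(b), let $x_*$ be the solution and put $s\coloneqq(\E\|\epsilon(x_*;\xi)\|^2)^{1/2}$. Then
\begin{equation}
\|\bar x-x_*\|\le\frac{s}{\sqrt{4\mu B/\rho}-\sigma}.
\label{eq:disp}
\end{equation}
For all values of $\mu,\rho,\kappa,\sigma,s,B$ with $\chi<1$, the right side is the supremum of the displacement over such instances with $n=m=1$ and affine samples.
\end{proposition}

\begin{proof}
Slater's condition provides a KKT point $z_*=(x_*,u_*)$. Apply \eqref{eq:ref} with $z$ a mean equilibrium and $z'=z_*$. Since $\nabla_xL(z_*)=0$ and $\langle\ell-u_*,c(x_*)\rangle\le0$, the distance $r=\|\bar x-x_*\|$ satisfies $\mu r^2\le\rho(s+\sigma r)^2/(4B)$. This gives \eqref{eq:disp}.

For the lower bound, let $\xi$ be Bernoulli with mean $q\in(0,1)$. Let $A$ be the event that a batch contains a one, and put $p\coloneqq\Prob(A)=1-(1-q)^B$. Take $\K=\R_+$ and
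\[
f(x)=\frac\mu2x^2,\qquad
h(x;\xi)=-ax+\frac{(\xi-q)(s+\sigma x)}{\sqrt{q(1-q)}},\qquad
a\coloneqq\sqrt{\frac{(1-p)\mu}{p\rho}}.
\]
Slater's condition holds and $x_*=0$. Because $\bar\epsilon$ is centered,
\[
\E[\bar\epsilon(x)1_A]=-\E[\bar\epsilon(x)1_{A^c}]=\nu(s+\sigma x),\qquad
\nu\coloneqq(1-p)\sqrt{q/(1-q)}.
\]
The inequality $[t]_+\ge t1_A$ then gives $\ell(x,u)\ge p(u-\rho ax)+\rho\nu(s+\sigma x)$. At an equilibrium, $\ell=u=\mu\bar x/a$. Substitution yields
\[
2\sqrt{p(1-p)\mu\rho}\;\bar x\ge\rho\nu(s+\sigma\bar x).
\]
As $q\to0$, the ratio $p(1-p)/\nu^2$ tends to $B$. Hence $\bar x$ tends to the right side of \eqref{eq:disp}.
\end{proof}

For additive errors, the worst-case value of $\mu\|\bar x-x_*\|^2$ is $\rho s^2/(4B)$. The dissipation measure in \citep[Theorem~B.1]{liu2026} dominates $\mu\|x_k-x_*\|^2$, so the order $B^{-1}$ in that bound is attained. For $B=1$ and $\sigma=0$, the example of \citep[Proposition~4.3]{liu2026} already approaches equality in \eqref{eq:disp} as its multiplier tends to zero.

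\section{Dynamics above the threshold}
\label{sec:above}

\subsection{Instances and main theorems}

Fix $\mu,\rho,\kappa,\sigma,B$ with $\chi>1$. A \emph{cube instance} is a problem with the following properties:
\begin{itemize}
\item $f(x)=\mu\|x\|^2/2$ and $\K=\R^m_+$;
\item $\xi\in\{0,1\}$, both maps $h(\cdot;\xi)$ are affine, and Assumption~\ref{ass:noise} holds with the given $\sigma$;
\item the feasible set is a cube centered at the origin, and every component of $c(0)$ is negative.
\end{itemize}
Such an instance satisfies Assumption~\ref{ass:convex} and Slater's condition. Its only KKT point is $(0,0)$. Write $\bar F_x$ for the primal component of $\bar F$.

\begin{theorem}[Prescribed mean dynamics]
\label{thm:field}
Suppose $\chi>1$. Let $R>0$, and let $g:\R^n\to\R^n$ be continuous with $\langle g(x),x\rangle<0$ for $\|x\|\ge R$. For every $\delta>0$ there are a cube instance and a constant $\eta>0$ such that the set
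\[
Q\coloneqq\{z\in\R^n\times\R^m_+:\|z\|_*\le2R\}
\]
has the following properties.
\begin{enumerate}
\item[(a)] Every mean trajectory in $\R^n\times\R^m_+$ enters $Q$, and $Q$ is forward invariant. For every initial state and all steps satisfying \eqref{eq:steps}, almost surely $z_k$ is bounded and $\Omega\subseteq Q$.
\item[(b)] $\|\bar F_x(x,u)-\eta g(x)\|\le\eta\delta$ for all $(x,u)\in Q$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Prescribed limit sets]
\label{thm:sets}
Suppose $\chi>1$ and $n\ge2$. Let $\Gamma\subset\R^n$ be nonempty, compact, and connected, and let $\delta>0$. There is a cube instance with a mean equilibrium such that, for every initial state and all steps satisfying \eqref{eq:steps}, almost surely $z_k$ is bounded and the set of accumulation points of $x_k$ is within Hausdorff distance $\delta$ of $\Gamma$.
\end{theorem}

By Lemma~\ref{lem:limit}, the primal limit set of a bounded run is compact and connected. Theorem~\ref{thm:sets} shows that, up to approximation, there is no other restriction. Choosing $\Gamma$ with diameter greater than $2\delta$ gives the converse of Theorem~\ref{thm:conv}(a).

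\begin{corollary}[Sharp batch threshold]
\label{cor:sharp}
Fix $\mu,\rho,\kappa,\sigma,B$ and steps satisfying \eqref{eq:steps}. Direct sampling converges almost surely on every problem that satisfies Assumptions~\ref{ass:convex} and~\ref{ass:noise} and has a mean equilibrium if and only if $B\ge\rho\sigma^2/(4\mu)$.
\end{corollary}

For the rest of this section we normalize $\rho=1$, so that $\sigma^2>4\mu B$.

\subsection{Construction of the constraints}
\label{sec:construction}

Let $e_1,\dots,e_n$ be the coordinate vectors. A \emph{hinge field} is a finite sum
\[
\psi(x)=\sum_jv_j[\omega_j(x)]_+,\qquad v_j\in\{\pm e_1,\dots,\pm e_n\},
\]
where each $\omega_j$ is affine and not identically zero. Constant arguments are allowed. The following fact is standard \citep{pinkus1999}.

\begin{lemma}[Approximation]
\label{lem:approx}
On a closed ball, a continuous field $g$ is a uniform limit of hinge fields $\psi$. If $g$ is smooth, the Lipschitz constant of $\psi-g$ on the ball can be made to tend to zero as well.
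\end{lemma}

\begin{proof}
Approximate each component by a polynomial, uniformly or in $C^1$. A polynomial is a finite sum of univariate polynomials of linear forms. On a compact interval, piecewise linear interpolants of a univariate polynomial converge to it uniformly and in Lipschitz seminorm. Each interpolant is a signed sum of positive parts of affine functions.
\end{proof}

Put $R_1\coloneqq6\sqrt n\,R$, and fix a hinge field satisfying
\begin{equation}
\langle\psi(x),x\rangle<0\quad\text{for }R\le\|x\|\le R_1.
\label{eq:inward}
\end{equation}
The construction has two small parameters. We first choose $\tau>0$ and then a probability parameter $p$.

Form a list of pairs $(a_i,H_i)$, $i=1,\dots,m$, each consisting of a vector and an affine function:
\[
\begin{array}{lll}
a=-\sqrt\mu\,e_j,&H(x)=\sqrt\mu\,(\langle e_j,x\rangle+2R_1),&j=1,\dots,n,\\[2pt]
a=\tau e_j,&H(x)=2\mu R_1/\tau,&j=1,\dots,n,\\[2pt]
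a=-\tau v_j,&H(x)=\tau^2\omega_j(x),&\text{for each term of }\psi.
\end{array}
\]
The first two groups cancel the objective gradient. Indeed, with $\eta\coloneqq\tau^3$,
\begin{equation}
-\mu x-\sum_ia_i[H_i(x)]_+=\eta\psi(x)\quad\text{for }\|x\|\le R_1.
\label{eq:cancel}
\end{equation}
Define $\gamma_i(x)\coloneqq\langle a_i,x\rangle-3R\|a_i\|$, and collect these functions and the $H_i$ in vectors $\gamma$ and $H$. The inequalities $\gamma(x)\le0$ describe the cube $[-3R,3R]^n$, and
\begin{equation}
\gamma_i(x)\le-R\|a_i\|\quad\text{for }\|x\|\le2R.
\label{eq:slack}
\end{equation}

The gradient of $H_i-\gamma_i$ is $2\sqrt\mu\,e_j$ in the first group and $O(\tau)$ in the others. Thus $H-\gamma$ has squared Lipschitz constant at most $4\mu+O(\tau^2)$. Fix $\tau$ so small that
\begin{gather}
B\operatorname{Lip}(H-\gamma)^2\le\sigma^2,\label{eq:t1}\\
\eta\max_{\|x\|\le R}|\langle\psi(x),x\rangle|\le\tfrac1{32}\min\{1,\kappa R^2\},\label{eq:t2}\\
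2H_i(x)>\gamma_i(x)\quad\text{for all }i\text{ and }\|x\|\le2R.\label{eq:t3}
\end{gather}
Condition \eqref{eq:t3} follows from \eqref{eq:slack} for small $\tau$. Condition \eqref{eq:t1} is the only place where $\chi>1$ is used.

For $p\in(0,1/2)$, let $\xi$ be Bernoulli with mean $p/B$ and set
\begin{equation}
h(x;\xi)\coloneqq p^{-1/2}\bigl[\gamma(x)+(B\xi-p)(H(x)-\gamma(x))\bigr].
\label{eq:instance}
\end{equation}
Then $c=p^{-1/2}\gamma$. Since $\operatorname{Var}(B\xi)\le Bp$, condition \eqref{eq:t1} gives Assumption~\ref{ass:noise}. Hence \eqref{eq:instance} defines a cube instance.

Let $S$ be the number of ones in a batch and $\pi_j\coloneqq\Prob(S=j)$. The sampled signal is
\begin{equation}
\hat\lambda=\bigl[u+p^{-1/2}\bigl(\gamma+(S-p)(H-\gamma)\bigr)\bigr]_+,
\label{eq:signal}
\end{equation}
and $\pi_0\ge1-p$, $\pi_1=p+O(p^2)$, $\Prob(S\ge2)=O(p^2)$. Below, constants may depend on $\psi$ and $\tau$, but not on $p$ unless marked by a subscript.

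\subsection{Confinement and the mean vector field}

\begin{lemma}[Realization of a hinge field]
\label{lem:realize}
For all sufficiently small $p$, the instance \eqref{eq:instance} satisfies part (a) of Theorem~\ref{thm:field} and has a mean equilibrium. Uniformly on $Q$,
\begin{equation}
\ell(z)=\sqrt p\,[H(x)]_++O(p),\qquad \bar F_x(z)=\eta\psi(x)+O(\sqrt p).
\label{eq:realize}
\end{equation}
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}
\Sigma(z)\coloneqq\langle\bar F(z),z\rangle_*<0\quad\text{if }u\ge0\text{ and }\|z\|_*\ge2R.
\label{eq:negative}
\end{equation}

Suppose $\|x\|\ge R_1$. Then $\|x\|_\infty-3R\ge\|x\|/(2\sqrt n)$. All $2n$ coordinate directions occur among the $a_i$, so some $i$ has $c_i(x)\ge\|x\|/(C\sqrt p)$. Also $\bar d_i\ge c_i(x)$, because $[t]_+\ge t$. Since $\operatorname{Var}S\le p$, we have $\E\|\bar\epsilon(x)\|^2\le\|H(x)-\gamma(x)\|^2\le C\|x\|^2$. Inequality \eqref{eq:ref} with $z'=0$ now gives
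\[
\Sigma(z)\le-\|\bar d\|^2+\tfrac14\E\|\bar\epsilon(x)\|^2\le\Bigl(C-\frac1{C^2p}\Bigr)\|x\|^2,
\]
which is negative for small $p$.

Suppose instead that $\|x\|\le R_1$. With $t_i\coloneqq p^{-1/2}\langle a_i,x\rangle$,
\[
\Sigma(z)=-\mu\|x\|^2+\sum_i\bigl[\ell_i(u_i-t_i)-u_i^2\bigr].
\]
Split $\ell=\pi_0\lambda^0+\ell^+$, where $\lambda^0$ is the signal for $S=0$ and $\ell^+\coloneqq\E[\hat\lambda1_{\{S\ge1\}}]$. Evaluate \eqref{eq:signal} at $u=0$ and use $0\le[u_i+t]_+-[t]_+\le u_i$. This gives
\begin{equation}
\ell_i^+=\sqrt p\,[H_i(x)]_++O(p^{3/2})+\vartheta_i,\qquad0\le\vartheta_i\le(1-\pi_0)u_i\le pu_i.
\label{eq:rare}
\end{equation}
Consequently,
\begin{equation}
\ell_i^+(u_i-t_i)-(1-\pi_0)u_i^2\le-\langle a_i,x\rangle[H_i(x)]_++C\sqrt p\,u_i+Cp.
\label{eq:rare2}
\end{equation}

For $S=0$, write $\lambda_i^0=[u_i+t_i-b_i]_+$, where
\[
b_i\coloneqq p^{-1/2}\bigl(3R\|a_i\|+p(H_i-\gamma_i)\bigr)\ge1
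\]
for small $p$. Whether or not $\lambda_i^0$ vanishes,
\begin{equation}
\lambda_i^0(u_i-t_i)-u_i^2=-b_i\lambda_i^0-(\lambda_i^0-u_i)^2\le-\tfrac14\min\{u_i,u_i^2\}.
\label{eq:common}
\end{equation}
The inequality follows by comparing $\lambda_i^0$ with $u_i/2$.

Multiply \eqref{eq:common} by $\pi_0\ge1/2$ and add \eqref{eq:rare2}. For small $p$, the term $C\sqrt p\,u_i$ is at most $\min\{u_i,u_i^2\}/16+O(p)$. Also $\sum_i\min\{u_i,u_i^2\}\ge\min\{1,\|u\|^2\}$. Summing over $i$ and using \eqref{eq:cancel}, we obtain
\[
\Sigma(z)\le\eta\langle\psi(x),x\rangle-\tfrac1{16}\min\{1,\|u\|^2\}+Cp.
\]
If $R\le\|x\|\le R_1$, this is negative for small $p$ by \eqref{eq:inward} and compactness. If $\|x\|<R$ and $\|z\|_*\ge2R$, then $\|u\|^2\ge\kappa R^2$, and \eqref{eq:t2} gives the same conclusion. This proves \eqref{eq:negative}.

By \eqref{eq:negative} and continuity of $\Sigma$, the set $Q$ is forward invariant and absorbs all mean trajectories with $u\ge0$. Being compact and convex, it contains an equilibrium. For the iteration, put $W(z)\coloneqq\frac12[\|z\|_*-2R]_+^2$. Its gradient for $\langle\cdot,\cdot\rangle_*$ is the Lipschitz map $[1-2R/\|z\|_*]_+z$, taken to be zero at the origin. By \eqref{eq:growth},
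\[
\E_kW(z_{k+1})\le W(z_k)+\alpha_k\Bigl[1-\frac{2R}{\|z_k\|_*}\Bigr]_+\Sigma(z_k)+C_p\alpha_k^2(1+W(z_k)).
\]
The middle term is nonpositive. By the Robbins--Siegmund theorem it is summable, and $W(z_k)$ converges. A positive limit would eventually confine $z_k$ to a compact shell on which the coefficient of $\alpha_k$ is bounded away from zero. This contradicts $\sum_k\alpha_k=\infty$. Thus $W(z_k)\to0$ almost surely, proving part (a).

Finally, \eqref{eq:slack} shows that $\lambda^0=0$ on $Q$ for small $p$. Then \eqref{eq:rare} and \eqref{eq:cancel} give \eqref{eq:realize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
By Lemma~\ref{lem:approx}, choose $\psi$ within $\delta/2$ of $g$ on the ball of radius $R_1$, and close enough to satisfy \eqref{eq:inward}. Apply Lemma~\ref{lem:realize} with $p$ so small that the second remainder in \eqref{eq:realize} is at most $\eta\delta/2$.
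\end{proof}

\subsection{From the mean dynamics to the limit set}

To prove Theorem~\ref{thm:sets}, we realize a field with an attracting cycle close to $\Gamma$. A mean equilibrium is unavoidable, so we must also show that the iterates do not stay near it. The next lemma is a linear version of the avoidance results in \citep{pemantle1990,brandiere1996}. We include a proof because two data scenarios do not excite every direction.

\begin{lemma}[Escape along an unstable coordinate]
\label{lem:escape}
Let $\operatorname{Re}\nu>0$ and $c_0>0$. Let $w_k$ be a complex adapted process and let $A_k\in\Fcal_k$. Let $\zeta_k$ be $\Fcal_{k+1}$-measurable, with $\E_k\zeta_k=0$, $\E_k|\zeta_k|^2\ge c_0$, and $|\zeta_k|\le C$. Suppose that on $A_k$,
\[
|w_k|\le C,\qquad w_{k+1}=(1+\alpha_k\nu)w_k+\alpha_k\zeta_k.
\]
Then almost surely $A_k$ fails for infinitely many $k$.
\end{lemma}

\begin{proof}
Fix $N$ and put $\Pi_k\coloneqq\prod_{j=N}^k(1+\alpha_j\nu)$. Then $1\le|\Pi_k|\to\infty$. Define
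\[
Y\coloneqq w_N+\sum_{k\ge N}\frac{\alpha_k\zeta_k}{\Pi_k},\qquad
s_N^2\coloneqq\sum_{k\ge N}\frac{\alpha_k^2}{|\Pi_k|^2}\in(0,\infty).
\]
On $D_N\coloneqq\bigcap_{k\ge N}A_k$, we have $Y=\lim_kw_{k+1}/\Pi_k=0$. Orthogonality of the increments and Burkholder's inequality give
\[
\E_N|Y|^2\ge|w_N|^2+c_0s_N^2,\qquad\E_N|Y|^4\le C(|w_N|^4+s_N^4).
\]
By Cauchy--Schwarz, $\Prob(Y\ne0\mid\Fcal_N)\ge(\E_N|Y|^2)^2/\E_N|Y|^4\ge c_1$ for a constant $c_1>0$ independent of $N$. Hence $\Prob(D_{N_0}\mid\Fcal_N)\le1-c_1$ whenever $N\ge N_0$. L\'evy's zero--one law gives $\Prob(D_{N_0})=0$ for every $N_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
\emph{Step 1: the target field.}
Write points of $\R^n$ as $(v,y)\in\R^2\times\R^{n-2}$, and let $v^\perp$ be the rotation of $v$ by a right angle. Define
\[
g_0(v,y)\coloneqq\bigl((1-\|v\|^2)v+v^\perp,\,-y\bigr),\qquad
\mathbb S\coloneqq\{(v,0):\|v\|=1\}.
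\]
The open $\delta/2$-neighborhood $U$ of $\Gamma$ is connected. Choose a finite $\delta/2$-dense subset $\Gamma_0$ of $\Gamma$. Map $\mathbb S$ into $U$ by a dilation and a translation. Since $n\ge2$, the compactly supported smooth diffeomorphisms of $U$ act transitively on tuples of distinct points of any fixed length \citep{michor1994}. Composing with one of them gives a diffeomorphism $\Psi$ of $\R^n$ with
\[
\Gamma_0\subseteq\Psi(\mathbb S)\subseteq U.
\]
Thus $\Psi(\mathbb S)$ is within Hausdorff distance $\delta/2$ of $\Gamma$.

Let $g\coloneqq(D\Psi\,g_0)\circ\Psi^{-1}$. Outside a compact set, $\Psi$ is a dilation by some $r_0>0$ followed by a translation. There, with $x=\Psi(v,y)$,
\[
\langle g(x),x\rangle=-r_0^2(\|v\|^4+\|y\|^2)+O(1+\|v\|^3+\|y\|).
\]
So there is $R$ with $\langle g(x),x\rangle<0$ for $\|x\|\ge R$. The point $x^\circ\coloneqq\Psi(0)$ is a zero of $g$, and hence $\|x^\circ\|<R$.

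The matrix $M\coloneqq Dg(x^\circ)$ has the simple eigenvalues $1\pm\mathrm i$, and its other eigenvalues equal $-1$. By variation of constants on its stable and unstable subspaces, there is $K>0$ such that
\begin{equation}
\sup_t\|q(t)\|\le K\sup_t\|\dot q(t)-Mq(t)\|
\label{eq:hyper}
\end{equation}
for every bounded $C^1$ function $q:\R\to\R^n$. Choose an open ball $\mathcal O\subset\{\|x\|<R\}$ centered at $x^\circ$ on which $\|Dg-M\|\le1/(4K)$.

Choose $\theta\in(0,1/2)$ with two properties. First, $\Psi$ maps $\{\|v\|\le\theta,\|y\|\le\theta\}$ into $\mathcal O$. Second, $\|\Psi(w)-\Psi(w')\|\le\delta/2$ whenever $w\in\mathbb S$ and $\|w-w'\|\le2\theta$. Put
\[
\varepsilon_0\coloneqq\frac{\theta}{4\max_{\|x\|\le2R}\|D(\Psi^{-1})(x)\|}.
\]

\emph{Step 2: the hinge field.}
For small $\varepsilon>0$, take a hinge field $\psi_0$ such that $\psi_0-g$ has supremum norm and Lipschitz constant at most $\varepsilon$ on the ball of radius $R_1$. The zero sets of its arguments form a finite union of hyperplanes. Choose an open cell of their complement that meets $\{\|x-x^\circ\|<\varepsilon\}$. On this cell, $D\psi_0$ is a constant matrix $M'$ with $\|M'-M\|=O(\varepsilon)$.

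For small $\varepsilon$, the matrix $M'$ has a simple eigenvalue $\nu_0$ with positive real part. Let $l\in\mathbb C^n$ be nonzero with $l^\top M'=\nu_0l^\top$. Choose $x^\dagger$ in the cell, within $\varepsilon$ of $x^\circ$, such that
\begin{equation}
l^\top x^\dagger\ne0.
\label{eq:generic}
\end{equation}
Set $\psi\coloneqq\psi_0-\psi_0(x^\dagger)$. This adds only constant terms of size $O(\varepsilon)$. Fix $\varepsilon$ so small that $x^\dagger\in\mathcal O$, condition \eqref{eq:inward} holds, $\|\psi-g\|\le\varepsilon_0/2$ on the ball of radius $R_1$, and
\begin{equation}
\|\psi(x)-M(x-x^\dagger)\|\le\frac{\|x-x^\dagger\|}{2K}\quad\text{for }x\in\mathcal O.
\label{eq:nearlinear}
\end{equation}

Apply the construction of Section~\ref{sec:construction} to $\psi$. None of the $H_i$ vanishes at $x^\dagger$. For small $p$, Lemma~\ref{lem:realize} gives a mean equilibrium and $\|\bar F_x-\eta g\|\le\eta\varepsilon_0$ on $Q$. Almost surely, $z_k$ is bounded and $\Omega$ is an internally chain transitive subset of $Q$. Its primal projection $X$ is the set of accumulation points of $x_k$.

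\emph{Step 3: either $X\subset\mathcal O$, or $X$ is within Hausdorff distance $\delta$ of $\Gamma$.}
Use the coordinates $(v,y)=\Psi^{-1}(x)$ and the time $\eta t$. Every trajectory in $\Omega$ is bounded for all positive and negative times, and its velocity in these coordinates differs from $g_0$ by at most $\theta/4$. Hence $\|y\|\le\theta/4$ on $\Omega$. The radius $r\coloneqq\|v\|$ satisfies
\[
\dot r\ge\theta/4\quad\text{if }\theta\le r\le1-\theta,\qquad
\dot r<0\quad\text{if }r\ge1+\theta.
\]
Applying the second inequality at a maximizer of $r$ shows that $r\le1+\theta$ on $\Omega$.

If $r\le\theta$ throughout $\Omega$, then $X\subset\mathcal O$. Otherwise, pick a point of $\Omega$ with $r>\theta$. Any trajectory in $\Omega$ that starts with $r\ge\theta$ has $r\ge1-\theta$ at all times beyond $4/\theta$. Since $1-\theta>\theta$, a sufficiently fine chain from the chosen point, with segments at least this long, stays in $\{r>\theta\}$. It ends within one jump of $\{r\ge1-\theta\}$. Chain transitivity therefore gives $r\ge1-\theta$ on all of $\Omega$.

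The angular velocity of $v$ is then at least $1/2$, so every angle occurs. Each point of $\Psi^{-1}(X)$ is within $2\theta$ of the point of $\mathbb S$ with the same angle. Thus $X$ is within Hausdorff distance $\delta/2$ of $\Psi(\mathbb S)$, and within $\delta$ of $\Gamma$.

\emph{Step 4: the event $X\subset\mathcal O$ has probability zero.}
On this event, apply \eqref{eq:hyper} to $q=x-x^\dagger$ along a trajectory in $\Omega$, in the time $\eta t$. By \eqref{eq:realize} and \eqref{eq:nearlinear},
\[
\sup\|q\|\le\tfrac12\sup\|q\|+C\sqrt p.
\]
Hence $x=x^\dagger+O(\sqrt p)$ on $\Omega$. In the original time, $u(t)=\kappa\int_{-\infty}^te^{-\kappa(t-t')}\ell(z(t'))\,dt'$. Therefore \eqref{eq:realize} gives $u=\sqrt p\,[H(x^\dagger)]_++O(p)$ on $\Omega$.

From now on use the coordinates $(x,\tilde u)$ with $\tilde u\coloneqq u/\sqrt p$, also for $z_k$, $\hat F$, and $\bar F$. We have shown that $X\subset\mathcal O$ places $\Omega$ within $C\sqrt p$ of
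\[
z^\dagger\coloneqq(x^\dagger,[H(x^\dagger)]_+),
\]
where $C$ is deterministic.

For $S=j$, component $i$ of the argument in \eqref{eq:signal} has the sign of
\begin{equation}
p\tilde u_i+\gamma_i(x)+(j-p)(H_i(x)-\gamma_i(x)).
\label{eq:signs}
\end{equation}
At $p=0$ and $x=x^\dagger$, this is negative for $j=0$, nonzero for $j=1$, and positive for $j\ge2$ by \eqref{eq:slack} and \eqref{eq:t3}. So there is an open ball $\mathcal O'$ centered at $z^\dagger$, independent of $p$, on which all these signs are fixed for small $p$.

On $\mathcal O'$, the field $\bar F$ is affine. As $p\to0$, the coefficients of the affine map $\ell/\sqrt p$ converge to those of $[H(x)]_+$. By \eqref{eq:cancel}, the Jacobian of $\bar F$ converges to a matrix of the form
\[
\begin{pmatrix}\eta M'&0\\ *&-\kappa I\end{pmatrix}.
\]
This matrix has the simple eigenvalue $\eta\nu_0$, with left eigenvector $(l,0)$. For small $p$, the Jacobian thus has an eigenvalue $\nu$ with $\operatorname{Re}\nu>0$ and a left eigenvector $l_p$, with $l_p\to(l,0)$.

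On $\mathcal O'$, the function $l_p^\top\bar F(z)/\nu$ agrees with an affine function $w(z)=l_p^\top z+\text{const}$. Put $w_k\coloneqq w(z_k)$. On $A_k\coloneqq\{z_k\in\mathcal O'\}$, the value $w_k$ is bounded and
\[
w_{k+1}=(1+\alpha_k\nu)w_k+\alpha_k\zeta_k,\qquad
\zeta_k\coloneqq l_p^\top\bigl(\hat F_k(z_k)-\bar F(z_k)\bigr).
\]
The noise $\zeta_k$ is conditionally centered and bounded by a constant $C_p$.

When $S=0$, the signal vanishes on $\mathcal O'$, and the noise equals
\[
l_p^\top\Bigl(\sum_ia_i\frac{\ell_i}{\sqrt p},\ -\kappa\frac{\ell}{\sqrt p}\Bigr).
\]
As $(p,z)\to(0,z^\dagger)$, this tends to $-\mu\,l^\top x^\dagger$, by \eqref{eq:cancel} and $\psi(x^\dagger)=0$. The limit is nonzero by \eqref{eq:generic}. Since $\pi_0\ge1/2$, we may shrink $\mathcal O'$, independently of $p$, so that $\E_k|\zeta_k|^2\ge c_0>0$ on $A_k$ for all small $p$. Off $A_k$, define $\zeta_k\coloneqq S_k-p$, where $S_k$ counts the ones in batch $k$. Lemma~\ref{lem:escape} now shows that almost surely $z_k\notin\mathcal O'$ infinitely often.

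Finally, fix $p$ so small that the closed ball of radius $C\sqrt p$ about $z^\dagger$ lies in $\mathcal O'$. Then $X\subset\mathcal O$ would force $z_k\in\mathcal O'$ for all large $k$, so this event has probability zero. No choice in the construction depends on the initial state or the steps. Step~3 completes the proof.
\end{proof}

The errors in \eqref{eq:instance} grow linearly in $x$. They can be made bounded by evaluating $\epsilon(\cdot;\xi)$ at the projection of $x$ onto the ball of radius $R_1$. The samples are then affine only on that ball. This change preserves $c$ and Assumption~\ref{ass:noise}. It also preserves both proofs, which use only the bound $\E\|\bar\epsilon(x)\|^2\le C\|x\|^2$ on the centered error outside the ball. The modified instance meets all the assumptions on the problem and the observations in \citep[Theorem~5.3]{liu2026}. On that instance, recursive estimation with the steps of that theorem converges to $(0,0)$, while the limit set of direct sampling approximates $\Gamma$.

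\section{Gaussian observations}
\label{sec:gauss}

The examples of Section~\ref{sec:above} use a rare scenario. Gaussian errors cost less curvature, and their threshold can also be computed.

\begin{proposition}[Gaussian threshold]
\label{prop:gauss}
Consider problems satisfying Assumptions~\ref{ass:convex} and~\ref{ass:noise} with $\K=\R^m_+$, in which $\epsilon_i(x;\xi)$ is Gaussian, possibly degenerate, for every $i$ and $x$.
\begin{enumerate}
\item[(a)] If $\rho\sigma^2\le2\pi\mu B$ and a mean equilibrium exists, then \eqref{eq:iter} converges almost surely to a mean equilibrium.
\item[(b)] If $\rho\sigma^2>2\pi\mu B$, there is such a problem with $n=m=1$ and a unique mean equilibrium on which \eqref{eq:iter} almost surely fails to converge, whenever $x_0>0$ and $\alpha_k\max\{\mu,\kappa\}\le1/2$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Normalize $\rho=1$. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$.

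(a) Let $s_i(x)$ be the standard deviation of $\bar\epsilon_i(x)$ and put $b_i\coloneqq u_i+c_i(x)$. Then $\ell_i=\E[b_i+s_iZ]_+$. For two states, the triangle inequality in $L^2$ gives $\sum_i(\Delta s_i)^2\le\sigma^2\|\Delta x\|^2/B$. We claim that
\begin{equation}
\Delta\ell_i(\Delta b_i-\Delta\ell_i)\ge-\frac{(\Delta s_i)^2}{2\pi}.
\label{eq:gauss}
\end{equation}
If both values of $s_i$ vanish, this holds because $[\,\cdot\,]_+$ is nondecreasing and nonexpansive. Otherwise, the mean value theorem on the segment between the two pairs $(b_i,s_i)$ gives $\Delta\ell_i=\Phi(t)\Delta b_i+\phi(t)\Delta s_i$ for some $t\in\R$. Equivalently,
\[
\phi(t)\Delta s_i=(1-\Phi(t))\Delta\ell_i-\Phi(t)(\Delta b_i-\Delta\ell_i).
\]
Squaring and using $(a-a')^2\ge-4aa'$, we obtain
\[
\phi(t)^2(\Delta s_i)^2\ge-4\Phi(t)(1-\Phi(t))\,\Delta\ell_i(\Delta b_i-\Delta\ell_i).
\]
The square $[-|t|,|t|]^2$ lies in the centered disc of radius $\sqrt2|t|$. Comparing their Gaussian measures gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$, that is, $4\Phi(t)(1-\Phi(t))\ge2\pi\phi(t)^2$. This proves \eqref{eq:gauss}.

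Since $\Delta b-\Delta\ell=\Delta c-\Delta\bar d$, summing \eqref{eq:gauss} bounds the left side of \eqref{eq:key} below by $-\sigma^2\|\Delta x\|^2/(2\pi B)$. Thus \eqref{eq:mono} holds with $2\chi/\pi$ in place of $\chi$, and the proof of Theorem~\ref{thm:conv}(a) applies.

(b) Take $f(x)=\mu x^2/2$ and $h(x;Z)=(\sigma Z-\sqrt\mu)x$. Put $v\coloneqq\sqrt\mu\,x$ and $\beta\coloneqq\sigma/\sqrt{2\pi\mu B}>1$. The mean dynamics are $\dot v=\mu(\ell-v)$ and $\dot u=\kappa(\ell-u)$, with
\[
\ell=\E\bigl[u-v+\sqrt{2\pi}\,\beta|v|Z\bigr]_+\ge\frac{u-v}2+\beta|v|.
\]
The inequality follows from $[t]_+\ge t1_{\{Z>0\}}$. The function $Y\coloneqq v/\mu+u/\kappa$ therefore satisfies
\[
\dot Y=2\ell-v-u\ge2(\beta-1)|v|.
\]
An equilibrium has $u=\ell=v$ and $\dot Y=0$, so the origin is the only one.

Under the stated conditions, $v_k>0$, $u_k\ge0$, and $Y_{k+1}\ge Y_k/2>0$. Write $Y_{k+1}=Y_k(1+\alpha_k\beta_k)$. Then $\E_k\beta_k\ge0$ and $\E_k\beta_k^2\le C$. The inequality $(1+t)^{-1}\le1-t+2t^2$ for $t\ge-1/2$ gives
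\[
\E_k\,Y_{k+1}^{-1}\le(1+C\alpha_k^2)Y_k^{-1}.
\]
Thus $Y_k^{-1}$ is almost surely bounded, and $z_k$ does not tend to the origin. By Lemma~\ref{lem:limit}, it has no other possible limit.
\end{proof}

\section{Conclusion}

For strongly convex problems with exact, globally regular derivatives, $B\ge\rho\sigma^2/(4\mu)$ is exactly the condition under which the existence of a mean equilibrium guarantees convergence of direct sampling. For strictly larger batches and under Slater's condition, the only asymptotic effect on the primal iterates is a displacement, whose worst-case size is \eqref{eq:disp}. For smaller batches in dimension at least two, inactive affine constraints can produce a primal limit set close to any compact connected set. The construction uses many redundant constraints with large coefficients, and we do not bound how many are needed. The corresponding threshold for recursive estimation with a constant gain, which is tested numerically in \citep{liu2026}, is not determined here.

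\end{document}
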